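# A UNIVERSAL LENGTH BOUND FOR THE PROXIMAL METHOD FOR DC FUNCTIONS WITH A POLYHEDRAL COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the iterates of the proximal method for a DC function $g-h$ on $\mathbb R^n$ can travel when one component is polyhedral and the other is an arbitrary closed proper convex function. For the exact method, we prove that the length of the path is at most its diameter times a constant depending only on $n$ and on the number of cells of the polyhedral component. The stepsizes are arbitrary and no Kurdyka–Łojasiewicz inequality is used. The result persists when the other component is evaluated up to a relative error, on whose level the constant then also depends. The proof extends the length estimate for self-contracted sequences to sequences whose steps are divided into finitely many classes. For $n\ge2$, the constant must grow at least linearly with the number of cells.

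*Mathematics subject classification:* 90C26, 65K10, 52A41.
*Key words:* DC minimization, Proximal mappings, Polyhedral functions, Self-contracted curves.

## 1. Introduction

The proximal method for DC functions is due to Sun, Sampaio and Candido [14]. Moudafi and Maingé [10] studied its approximate form and showed that, for summable errors and bounded primal and dual sequences, the cluster points are critical. They also observed that the method ends after finitely many iterations when it maximizes a convex function over a polyhedron, and they compared its iteration counts with those of the algorithm DCA, whose finite convergence on polyhedral programs is classical [11]. For the proximal method, however, the polyhedral structure does not bound the number of iterations. Maximizing $x\mapsto x/r$ over $[0,1]$ from $0$ with unit stepsize takes $r$ steps, and for $g(x)=x^2/2$, $h=0$ the method does not stop unless it starts at $0$. This suggests the following question: *does one polyhedral component bound the distance travelled, whatever the other component and the stepsizes may be?* We show that it does.

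Two kinds of length estimates are available. For nonconvex problems, finite length is usually derived from the Kurdyka–Łojasiewicz inequality [2, 3]. This is an additional hypothesis, and the resulting bound depends on the objective. For convex problems there is a universal estimate: self-contracted curves and sequences in $\mathbb R^n$ have length at most $C_n$ times their diameter [5, 9], and the proximal point and proximal gradient sequences are self-contracted [4, 5]. Between these two settings, convergence theorems are known for proximal algorithms built on finitely many convex pieces [1, 7], and the projected ascent method for convex maximization is studied in [8]. To our knowledge, no bound independent of the data has been obtained for these nonconvex iterations, which need not be self-contracted.

Our approach is to colour each step by a cell of the polyhedral component. Steps of the same colour then satisfy a self-contraction inequality, in forward or in reversed time. This does not control the length of any single colour (Remark 2.2). The main work is to show that it controls the total length. The argument uses an induction on the dimension, as does the different proof of Stepanov and Teplitskaya [13] for self-contracted curves in normed spaces. It ends with a telescoping sum along a finite net of directions, a device taken from [5, 6].

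Let $g,h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and consider

$$\min_{x\in\mathbb R^n} f(x),\qquad f:=g-h. \tag{1.1}$$

A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. For $x\in\operatorname{dom}g$ and $\varepsilon\ge0$, the set $\partial_\varepsilon g(x)$ consists of the vectors $p$ such that

$$g(u)\ge g(x)+\langle p,u-x\rangle-\varepsilon\qquad\forall u\in\mathbb R^n. \tag{1.2}$$

It is empty for $x\notin\operatorname{dom}g$. We put $\operatorname{prox}^\varepsilon_{cg}:=(I+c\,\partial_\varepsilon g)^{-1}$.

A function is *polyhedral* if its epigraph is a convex polyhedron. Its *cells* are the classes of points of its domain having the same subdifferential, and there are finitely many of them. For the indicator function $\delta_C$ of a polyhedron $C$, the cells are the relative interiors of the nonempty faces of $C$.

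## 2. Length of the Proximal Sequences

### 2.1 ε-Proximal Method with a Polyhedral Component

We consider the scheme of [10], with a separate tolerance for each component.

**Algorithm (PMDC).**

*Step 1:* Choose $x_0$ and set $k=0$.
*Step 2:* Choose $c_k>0$ and $w_k\in\partial_{\varepsilon'_k}h(x_k)$.
*Step 3:* Find $x_{k+1}\in\operatorname{prox}^{\varepsilon''_k}_{c_kg}(x_k+c_kw_k)$, increase $k$ by one and return to Step 2.

We write $s_k:=x_{k+1}-x_k$ and $\varepsilon_k:=\varepsilon'_k+\varepsilon''_k$. Step 3 means that

$$p_k:=w_k-c_k^{-1}s_k\in\partial_{\varepsilon''_k}g(x_{k+1}). \tag{2.1}$$

The tolerances obey a relative error rule in the spirit of Solodov and Svaiter [12]: for some $\sigma\in[0,1)$,

$$c_k\varepsilon_k\le\sigma\|s_k\|^2\qquad\forall k. \tag{2.2}$$

The exact method corresponds to $\sigma=0$. A null step can be repeated indefinitely, so a run which stops is regarded as an eventually constant sequence.

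**Theorem 2.1.** *Let $(x_k)$ be generated by PMDC with arbitrary stepsizes $c_k>0$ and tolerances satisfying (2.2). Assume one of the following:*

**(G)** *$g$ is polyhedral with at most $m$ cells, and $\varepsilon''_k=0$ for all $k$;*

**(H)** *$h$ is polyhedral with at most $m$ cells, and $\varepsilon'_k=0$ for all $k$.*

*Then, for every $N$,*

$$\sum_{k=0}^{N-1}\|x_{k+1}-x_k\|\le\Gamma(n,m,\sigma)\operatorname{diam}\{x_0,\dots,x_N\}, \tag{2.3}$$

*where one may take $\Gamma(n,m,\sigma)=\big(2/(1-\sigma)\big)^{(27mn)^{n+1}}$.*

The theorem rests on a geometric statement, proved in Section 2.2.

**Proposition 2.1.** *Let $\theta\in(0,1]$ and $x_0,\dots,x_N\in\mathbb R^n$. Give each step $s_k=x_{k+1}-x_k$ a colour $\kappa_k\in\{1,\dots,m\}$, and suppose that*

$$\langle s_k,x_{k+1}-x_{j+1}\rangle\ge\theta\|s_k\|^2\qquad\text{whenever } j<k \text{ and }\kappa_j=\kappa_k. \tag{2.4}$$

*Then $\sum_{k<N}\|s_k\|\le(2/\theta)^{(27mn)^{n+1}}\operatorname{diam}\{x_0,\dots,x_N\}$.*

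**Proof of Theorem 2.1.** For $k\ge1$ the point $x_k$ lies in the domains of both $g$ and $h$. The subgradient inequalities for $p_k$ and $w_k$ give

$$f(x_{k+1})\le f(x_k)-c_k^{-1}\|s_k\|^2+\varepsilon_k\le f(x_k)\qquad(k\ge1). \tag{2.5}$$

Assume (G), and colour the step $s_k$ by the cell of $g$ containing $x_{k+1}$. If $j<k$ have the same colour, then $p_k\in\partial g(x_{j+1})$. Hence

$$g(x_k)\ge g(x_{j+1})+\langle p_k,x_k-x_{j+1}\rangle,\qquad h(x_{j+1})\ge h(x_k)+\langle w_k,x_{j+1}-x_k\rangle-\varepsilon_k .$$

Together with (2.1) and (2.5), these inequalities yield

$$0\le f(x_{j+1})-f(x_k)\le c_k^{-1}\langle s_k,x_k-x_{j+1}\rangle+\varepsilon_k .$$

By (2.2), condition (2.4) holds with $\theta=1-\sigma$, and Proposition 2.1 applies.

Assume (H), and colour $s_k$ by the cell of $h$ containing $x_k$. If $k<j$ have the same colour, then $w_k\in\partial h(x_j)$. Hence

$$h(x_{k+1})\ge h(x_j)+\langle w_k,x_{k+1}-x_j\rangle,\qquad g(x_j)\ge g(x_{k+1})+\langle p_k,x_j-x_{k+1}\rangle-\varepsilon_k ,$$

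and therefore

$$0\ge f(x_j)-f(x_{k+1})\ge-c_k^{-1}\langle s_k,x_j-x_{k+1}\rangle-\varepsilon_k .$$

It follows that $\langle -s_k,x_k-x_j\rangle\ge(1-\sigma)\|s_k\|^2$. This is condition (2.4) for the reversed sequence $x_N,\dots,x_0$, in which the two steps under consideration end at $x_j$ and, later, at $x_k$. Proposition 2.1 applies again. ∎

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, suppose that $(x_k)$ is bounded, with diameter $D$. Then $(x_k)$ has length at most $\Gamma(n,m,\sigma)D$, it converges to a point $x_\infty$, and*

$$\min_{k<N}\|p_k-w_k\|\le\frac{\Gamma(n,m,\sigma)\,D}{c_0+\dots+c_{N-1}} .$$

*If moreover $\sum_kc_k=+\infty$ and $(w_k)$ is bounded, then $x_\infty$ is critical.*

**Proof.** The first assertions follow from (2.3) and the identity $\|s_k\|=c_k\|p_k-w_k\|$. If $\sum_k c_k=+\infty$, then $c_k^{-1}\|s_k\|\to0$ along a subsequence, and by (2.2) also $\varepsilon_k\to0$ along it. Extracting further, we may assume that $w_k$ and $p_k$ tend to the same vector $w$. Passing to the limit in the subgradient inequalities and using lower semicontinuity, we obtain $w\in\partial g(x_\infty)\cap\partial h(x_\infty)$. ∎

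**Remark 2.1.** By (2.5), the sequence $(x_k)$ is bounded as soon as the sublevel sets of $f$ are bounded.

**Example (convex maximization).** Let $C\subset\mathbb R^n$ be a polytope with $m$ nonempty faces and let $h:\mathbb R^n\to\mathbb R$ be convex. With $g=\delta_C$, the exact method reads

$$x_{k+1}=\operatorname{proj}_C(x_k+c_kw_k),\qquad w_k\in\partial h(x_k).$$

Every run started in $C$ has length at most $\Gamma(n,m,0)\operatorname{diam}C$. One bound thus serves for all convex objectives, all stepsizes and all choices of subgradients.

### 2.2 Coloured Chains

For $m=1$ and $\theta=1$, condition (2.4) says that each step moves away from the endpoints of all earlier steps. This is the self-expanded situation of [5, 9].

**Remark 2.2.** The colours cannot be estimated one at a time. Fix $r\ge3$ equally spaced rays from the origin of $\mathbb R^2$. On each ray in turn, take the outward step from radius $1$ to radius $1+r^{-2}$. Then repeat from radius $1+r^{-2}$, and so on up to radius $2$. Since $1-\cos(2\pi/r)\ge 8r^{-2}$, any two of these steps satisfy (2.4) with $\theta=1$. Yet their total length is $r$. The proof must therefore use the fact that the gaps between the steps of one colour are filled by steps of the other colours.

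We prove a stronger statement, which is stable under orthogonal projection. Fix $m$ and $\theta$. A *chain* in a Euclidean space consists of points $x_0,\dots,x_N$ together with colours $\kappa_k\in\{1,\dots,m\}$, weights $t_k\ge\|s_k\|$ and defects $e_k\ge0$, for $0\le k<N$, such that

$$\langle s_k,x_{k+1}-x_{j+1}\rangle\ge\theta\|s_k\|^2-t_k(e_j+\dots+e_k)\qquad(j<k,\ \kappa_j=\kappa_k). \tag{2.6}$$

For an interval of indices $B=\{a,\dots,b-1\}$, put

$$L(B)=\sum_{k\in B}\|s_k\|,\qquad t(B)=\sum_{k\in B}t_k,\qquad e(B)=\sum_{k\in B}e_k,$$

$$D(B)=\operatorname{diam}\{x_a,\dots,x_b\},\qquad z_B=x_a .$$

The restriction of a chain to an interval is again a chain. We write $J=\{0,\dots,N-1\}$.

**Lemma 2.1.** *For each integer $d\ge0$ and each $\eta\in(0,1]$ there is a constant $C_d(\eta)\ge1$, depending only on $d,\eta,m,\theta$, such that every chain in a $d$-dimensional Euclidean space satisfies*

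$$L(J)\le\eta\,t(J)+C_d(\eta)\big(D(J)+e(J)\big). \tag{2.7}$$

**Proof.** We may take $C_0(\eta)=1$. Let $d\ge1$, assume the result in dimension $d-1$, and set

$$C'=C_{d-1}(\eta/4),\qquad R=\lceil16C'/\eta\rceil,\qquad\alpha=\frac{4^{-m}}{4R},$$

$$q=\frac{32}{\alpha^2},\qquad\nu=q^{-m},\qquad\beta=\frac{\theta\nu}{3}.$$

Note that $q=2^{4m+9}R^2$ is an integer.

*Step 1: Division into blocks.* Starting from the index $0$, remove repeatedly the shortest initial interval $B$ such that

$$L(B)>R\big(D(B)+e(B)\big). \tag{2.8}$$

We call these intervals *blocks*. What remains at the end has length at most $R(D(J)+e(J))$. A block has $D(B)>0$ and its last step has length at most $D(B)$. By minimality,

$$L(B)\le(R+1)\big(D(B)+e(B)\big)\le2R\big(D(B)+e(B)\big).$$

The blocks with $L(B)<\eta\,t(B)$ have total length at most $\eta\,t(J)$. Those with $e(B)>D(B)$ have total length at most $4R\,e(J)$. The other blocks are called *regular*. Since $R\ge4/\eta$, they satisfy

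$$\eta\,t(B)\le L(B)\le4R\,D(B),\qquad t(B)\le R^2D(B). \tag{2.9}$$

It remains to bound their total length. If a block $A$ precedes a block $B$, we denote by $e_{AB}$ the sum of the defects from the first index of $A$ to the last index of $B$.

*Step 2: Blocks with the same colours are close to each other.* Let $A$ and $B$ be regular blocks with the same set of colours, with $A$ preceding $B$. We claim that

$$\|z_B-z_A\|\le R\rho,\qquad\text{where }\rho:=D(A)+D(B)+e_{AB}. \tag{2.10}$$

Suppose not, and let $u=(z_B-z_A)/\|z_B-z_A\|$. For $k\in B$, choose $j\in A$ with $\kappa_j=\kappa_k$. By (2.6),

$$\langle s_k,z_B-z_A\rangle\ge\langle s_k,x_{k+1}-x_{j+1}\rangle-\|s_k\|\big(D(A)+D(B)\big)\ge-t_k\rho .$$

Thus $\langle s_k,u\rangle\ge-t_k/R$ for every $k\in B$. As $\sum_{k\in B}\langle s_k,u\rangle\le D(B)$, we get

$$U:=\sum_{k\in B}|\langle s_k,u\rangle|\le D(B)+\frac{2\,t(B)}R .$$

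Let $P$ be the orthogonal projection onto $u^\perp$. For $j<k$ in $B$,

$$\langle Ps_k,P(x_{k+1}-x_{j+1})\rangle\ge\langle s_k,x_{k+1}-x_{j+1}\rangle-t_k\sum_{i=j+1}^k|\langle s_i,u\rangle| .$$

Hence the projected points of $B$ form a chain in $u^\perp$, with the same colours and weights and with defects $e_k+|\langle s_k,u\rangle|$. The induction hypothesis, the inequality $C'\ge1$ and (2.9) give

$$
\begin{aligned}
L(B)&\le\frac\eta4\,t(B)+C'\big(D(B)+e(B)+U\big)+U\\
&\le\Big(\frac\eta4+\frac{4C'}R\Big)t(B)+3C'\big(D(B)+e(B)\big)\\
&\le\frac12L(B)+3C'\big(D(B)+e(B)\big).
\end{aligned}
$$

Since $6C'\le R$, this contradicts (2.8). The claim is proved.

*Step 3: Each regular block makes progress in some direction.* We attach to each regular block $B$ four objects:

- a label, taken from a set of at most $2^{m+1}$ elements;
- a unit vector $u_B$;
- a point $y_B$ on the polygonal line of $B$;
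- a number $\ell_B$ with $\beta D(B)\le\ell_B\le D(B)/3$.

They will be chosen so that, whenever $A$ precedes $B$ and has the same label,

$$\langle u_B,y_B-y_A\rangle\ge3\ell_B-\ell_A-R^2\nu^{-1}e_{AB}. \tag{2.11}$$

*First case: $\|s_k\|\ge\nu D(B)$ for some $k\in B$.* Fix such a $k$, give $B$ the label $(1,\kappa_k)$, and put

$$u_B=s_k/\|s_k\|,\qquad y_B=x_{k+1},\qquad\ell_B=\theta\|s_k\|/3 .$$

By (2.9) we have $t_k/\|s_k\|\le R^2\nu^{-1}$. So (2.11) follows from (2.6) after division by $\|s_k\|$.

*Second case: $\|s_k\|<\nu D(B)$ for all $k\in B$.* Parametrize the polygonal line of $B$ by arc length, as $\tau\mapsto\gamma(\tau)$. For a subarc $Q$, let $|Q|$ be its length and let $v(Q)$ be its terminal point minus its initial point. The colours of $Q$ are those of the steps which it overlaps in positive length. Put $\alpha_r=4^{-r}/(4R)$, so that $\alpha_m=\alpha$.

Let $Q_0$ be a subarc joining two points at distance $D(B)$. Then $|Q_0|\ge D(B)$, and $\|v(Q_0)\|\ge\alpha_0|Q_0|$ by (2.9). Suppose that $Q_r$ has been defined and that $\|v(Q_r)\|\ge\alpha_r|Q_r|$. Cut $Q_r$ into $q$ parts of equal length, and call a part $T$ *fast* if $\|v(T)\|\ge\alpha_{r+1}|T|$. By the triangle inequality, at least one part is fast. If some fast part has fewer colours than $Q_r$, take it as $Q_{r+1}$. Otherwise stop.

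The process stops at some $r\le m-1$. Let $Q_B=Q_r$, and let $T_B$ be the last fast part of $Q_B$. Then $T_B$ has all the colours of $Q_B$. Give $B$ the label $(2,S)$, where $S$ is this set of colours. Let $y_B$ be the terminal point of $T_B$, and put

$$u_B=v(Q_B)/\|v(Q_B)\|,\qquad\ell_B=\|v(Q_B)\|/16 .$$

We have $16\ell_B\ge\alpha|Q_B|$ and $|Q_B|\ge q^{1-m}D(B)=q\nu D(B)$. Since $q\alpha^2=32$, it follows that

$$|T_B|=\frac{|Q_B|}{q}\le\frac{\alpha\ell_B}2,\qquad\nu D(B)\le\frac{|Q_B|}{q}\le\frac{\alpha\ell_B}2 . \tag{2.12}$$

In particular $\beta D(B)\le\ell_B\le D(B)/16$.

No part after $T_B$ is fast. So the terminal point of $Q_B$ lies within distance $\alpha_{r+1}|Q_B|\le\|v(Q_B)\|/4$ of $y_B$. If $\mu_B$ is the midpoint of the chord of $Q_B$, we deduce that

$$\langle u_B,y_B-\mu_B\rangle\ge\tfrac12\|v(Q_B)\|-\tfrac14\|v(Q_B)\|=4\ell_B . \tag{2.13}$$

Now let $A$ precede $B$ and have the same label $(2,S)$. Consider a parameter $\tau$ of $Q_B$ interior to a step $s_k$, so that $\gamma'(\tau)=s_k/\|s_k\|$. Some step $s_j$ with $j\in A$ and $\kappa_j=\kappa_k$ overlaps $T_A$. By (2.12),

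$$\|x_{j+1}-y_A\|\le\nu D(A)+|T_A|\le\alpha\ell_A,\qquad\|x_{k+1}-\gamma(\tau)\|\le\nu D(B)\le\alpha\ell_B/2 .$$

Therefore (2.6) gives

$$\langle\gamma'(\tau),\gamma(\tau)-y_A\rangle\ge-\alpha\Big(\ell_A+\frac{\ell_B}2\Big)-\frac{t_k}{\|s_k\|}\,e_{AB}.$$

The left side is the derivative of $\frac12\|\gamma(\tau)-y_A\|^2$. Integrating over $Q_B$, we find

$$\langle v(Q_B),\mu_B-y_A\rangle\ge-\alpha|Q_B|\Big(\ell_A+\frac{\ell_B}2\Big)-t(B)\,e_{AB}.$$

Divide by $\|v(Q_B)\|$, which is at least $\alpha|Q_B|$ and at least $\nu D(B)$. With (2.9), this yields

$$\langle u_B,\mu_B-y_A\rangle\ge-\ell_A-\frac{\ell_B}2-R^2\nu^{-1}e_{AB}.$$

Adding (2.13) proves (2.11).

*Step 4: Summation.* Let $\omega=\beta/(2R+2)$, and choose an $\omega$-net of the unit sphere with at most $(3/\omega)^d$ points. Assign to each regular block $B$ a point of the net within distance $\omega$ of $u_B$. Put two regular blocks in the same *class* if they have the same set of colours, the same label and the same net point. The number of classes is at most

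$$M:=2^{2m+1}(3/\omega)^d .$$

Let $A$ precede $B$ in a class with net point $u$. By (2.10),

$$\|y_B-y_A\|\le(R+1)\big(D(A)+D(B)\big)+R\,e_{AB}.$$

Since $\ell_A\ge\beta D(A)$ and $\ell_B\ge\beta D(B)$, we obtain

$$|\langle u-u_B,y_B-y_A\rangle|\le\tfrac12(\ell_A+\ell_B)+e_{AB}.$$

Combined with (2.11), this gives

$$\langle u,y_B-y_A\rangle\ge\tfrac52\ell_B-\tfrac32\ell_A-2R^2\nu^{-1}e_{AB}.$$

Let $B_1,\dots,B_p$ be the blocks of the class, in their natural order, and add these inequalities over consecutive pairs. The left sides telescope, and each defect is counted at most twice. Thus

$$D(J)\ge\sum_{i=1}^p\ell_{B_i}-\tfrac52\ell_{B_1}-4R^2\nu^{-1}e(J).$$

As $\ell_{B_1}\le D(J)/3$, we conclude that

$$\sum_{i=1}^p\ell_{B_i}\le4R^2\nu^{-1}\big(D(J)+e(J)\big).$$

Finally, every regular block satisfies $L(B)\le4R\,\ell_B/\beta$. Summing over the classes and adding the contributions set aside in Step 1, we obtain (2.7) with

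$$C_d(\eta)=5R+\frac{16R^3M}{\beta\nu}. \tag{2.14}$$

This completes the induction. ∎

**Proof of Proposition 2.1.** Apply Lemma 2.1 with $t_k=\|s_k\|$, $e_k=0$ and $\eta=1/2$. This gives $L(J)\le2C_n(1/2)\,D(J)$.

It remains to estimate the constant. Put $\eta_d=4^{d-n}/2$ and $K_d=C_d(\eta_d)$ for $0\le d\le n$. In (2.14), let $Y=q/\theta$. Then

$$\nu^{-1}\le Y^m,\qquad\beta^{-1}\le Y^{m+1},\qquad M\le Y^{d(m+2)+1},\qquad16R^3\le Y^2,\qquad 5R\le Y.$$

Hence $K_d\le Y^{d(m+2)+2m+5}\le Y^{10mn}$. Since $R\le32K_{d-1}/\eta_d$, we also have

$$Y\le ZK_{d-1}^2,\qquad\text{where } Z:=2^{4m+4n+19}/\theta\le(2/\theta)^{27mn}.$$

It follows that $ZK_d\le(ZK_{d-1})^{20mn}$. As $K_0=1$, we arrive at

$$2K_n\le ZK_n\le Z^{(20mn)^n}\le(2/\theta)^{(27mn)^{n+1}} . \qquad∎$$

### 2.3 Examples

We now examine the role of the number of cells and of the error rule.

**Example 1 (the number of cells).** Let $0=\xi_0<\xi_1<\dots\le1$ be a finite or infinite sequence. In $\mathbb R^2$, put

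$$x_k=(\xi_k,(-1)^k),\qquad w_k=(\xi_{k+1},0).$$

Let $h(\xi,\zeta)=\varphi(\xi)$, where $\varphi$ is a convex Lipschitz function on $\mathbb R$ with slope $\xi_{k+1}$ on $[\xi_k,\xi_{k+1}]$. Then $w_k\in\partial h(x_k)$. Suppose that the stepsizes satisfy

$$c_k\ge10\,(\xi_{j+1}-\xi_{k+1})^{-2}\qquad\text{for all } j\ne k .$$

With $p_k=w_k-c_k^{-1}s_k$, define

$$A_k(x)=\tfrac12\xi_{k+1}^2+\langle p_k,x-x_{k+1}\rangle,\qquad g=\delta_{[0,1]\times[-1,1]}+\sup_kA_k .$$

All the points lie in a rectangle of diameter $\sqrt5$. So, for $j\ne k$,

$$A_k(x_{j+1})\le\tfrac12\xi_{j+1}^2-\tfrac12(\xi_{j+1}-\xi_{k+1})^2+5c_k^{-1}\le A_j(x_{j+1}).$$

Thus $p_j\in\partial g(x_{j+1})$ for every $j$, and the $x_k$ are iterates of the exact method.

(a) Take $\xi_k=k/r$ for $0\le k\le r$ and $c_k=10r^2$, and keep the extreme slopes of $\varphi$ outside $[0,1]$. Then $h$ has $2r-1$ cells, and the first $r$ steps have total length at least $2r$. Consequently, for $n\ge2$, any constant valid in (2.3) is at least $m/\sqrt5$.

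(b) Take $\xi_k=1-2^{-k}$ and $c_k=10\cdot4^{k+2}$. Then $h$ can be chosen with countably many affine pieces, $f$ is bounded from below, and $(x_k)$ and $(w_k)$ are bounded. The sequence $(x_k)$ has infinite length and the two cluster points $(1,1)$ and $(1,-1)$. So, with unrestricted stepsizes, finitely many cells cannot be replaced by countably many.

**Example 2 (the threshold $\sigma<1$).** On $\mathbb R$, let $h=0$, $g(x)=|x|$, $c_k=2$ and $x_k=(-1)^k$. Then $p_k=x_k\in\partial_2g(x_{k+1})$. Assumption (H) holds with $\varepsilon_k=2$, and (2.2) holds with $\sigma=1$. The method cycles, so Theorem 2.1 fails for $\sigma=1$.

**Example 3 (summable errors).** On $\mathbb R$, let $h=0$, $g(x)=x^2/2$, $c_k=1$ and $x_k=(-1)^k/(k+1)$. Relation (2.1) holds with $\varepsilon''_k=\frac12(s_k+x_{k+1})^2=O(k^{-2})$, while $\sum_k|s_k|=+\infty$. Thus the condition $\sum_k\varepsilon_k<+\infty$ of [10] cannot replace (2.2) in a length estimate.

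**Conclusion.** One polyhedral component, handled exactly, gives the proximal DC method a length bound of the same form as that of the convex proximal point algorithm, with a constant that also depends on the number of cells. The constant obtained here is very large, and we do not expect it to be sharp. We do not know whether it can be taken polynomial in $m$ for fixed $n$, nor whether the bound survives when the polyhedral component is also evaluated through $\varepsilon$-subgradients.
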